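\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{pb}{Problem}
\newtheorem{de}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\su{\mathfrak{su}}
\def\p{\mathfrak{p}}
\def\g{\mathfrak{g}}
\def\SU{\mathrm{SU}}
\def\Orb{\mathcal{O}(\rho_0)}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cF{\mathcal{F}}
\def\cV{\mathcal{V}}
\def\End{\mathrm{End}_{\rho_0}}
\def\Id{\mathrm{Id}}
\def\ep{\varepsilon}
\def\inn{\mathrm{in}}
\def\out{\mathrm{out}}
\def\per{\mathrm{per}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
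\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Traps at every final time for a controllable quantum ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The landscape of a controllable closed quantum system is often expected to have no suboptimal local maximum once the field is unconstrained and the final time is long enough. We show that this is false. We construct one eight-level system generating $\su(8)$, one mixed initial state and one observable such that, for every final time, the expectation of the observable has a strict local maximum in $L^2$ which is not global. Its value is close to $9/16$, whereas the value $1$ is attainable for long times, and it captures the gradient flow on an open ball. The same system has such a trap, of fidelity close to $1/64$, for the identity gate. The system is not generic, and the ball depends on the final time. We also prove a positive result in any dimension. If the zero control is regular, the flow converges to a global maximum from almost every initial field that is weak during a sufficiently long initial interval.
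\end{abstract}

\section{Introduction}

Fields that steer atoms, molecules or spins are usually designed by a local search, and such searches succeed remarkably often \cite{brif}. The accepted explanation goes back to \cite{RHR}. As a function of the final state, the expectation of an observable has no local maximum other than the global one. This property passes to the space of controls wherever the final state depends on the control with full rank. What happens at the remaining, singular, controls has been debated ever since. A natural expectation is that they become harmless when the system is controllable, the field is unconstrained and enough time is allowed. In this paper we disprove that expectation, and we give a checkable hypothesis under which the local search does succeed.

We work in the setting of Long and Rabitz \cite{LR}. The density matrix of an $n$-level ensemble obeys
\begin{equation}\label{CS}
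\dot\rho(t)=[H_0+u(t)H_1,\rho(t)],\qquad \rho(0)=\rho_0,
\end{equation}
with $H_0,H_1\in\su(n)$ and $u\in\cH:=L^2([0,T],\R)$. Thus $\rho(t)=U(t)\rho_0U(t)^\dagger$, where
\begin{equation}\label{CSU}
\dot U(t)=(H_0+u(t)H_1)U(t),\qquad U(0)=\Id .
\end{equation}
The end-point map $\End(u):=\rho(T)$ takes its values in the unitary orbit $\Orb$. A control is \emph{regular} if $d\End(u)$ is onto, and \emph{singular} otherwise. The system is called \emph{controllable} if $H_0$ and $H_1$ generate $\su(n)$. In that case $U(T)$ can be prescribed arbitrarily in $\SU(n)$ for every sufficiently large $T$ \cite{JS}.

\begin{pb}\label{main-pb}
Given a Hermitian matrix $\theta$, maximize $\cJ:=J\circ\End$ over $\cH$, where $J(\rho):=\tr(\rho\theta)$.
\end{pb}

The method studied in \cite{LR} is the gradient flow
\begin{equation}\label{flow}
\frac{d\Pi}{ds}(s)=\nabla\cJ(\Pi(s)),\qquad \Pi(0)=u_0 .
\end{equation}
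It is analyzed there under two hypotheses: ({\bf H1}) $\rho_0$ and $\theta$ have simple eigenvalues, and ({\bf H2}) every control is regular. The authors leave open whether, without ({\bf H2}), a singular critical point can be a local maximum and attract the flow. We call a local maximum which is not global a \emph{trap}.

The evidence on this question is mixed. In simulations, singular controls rarely obstruct the search \cite{Wu,Riviello}, and two-level systems have no traps for long times \cite{PI}. On the other hand, there are suboptimal critical points with a negative semidefinite Hessian \cite{PT}, and degenerate ones of higher order \cite{PV}. These properties do not imply local maximality. The closest earlier work is that of de Fouquieres and Schirmer \cite{dFS}, who found singular constant controls that are genuine traps. In their examples the final time is tied to the Hamiltonian, which leaves open the possibility that a longer pulse removes all traps. Whether generic systems are free of traps is discussed in \cite{RRW,Zh}. To our knowledge, no controllable instance of {\bf Problem \ref{main-pb}} was known to have traps for an unbounded set of final times.

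Our main result, Theorem \ref{main}, gives a controllable eight-level system, a state $\rho_0$ of rank four and a projector $\theta$, all independent of $T$, for which $\cJ$ has a trap for \emph{every} $T>0$. The trap is a strict local maximum with respect to all $L^2$ perturbations, and it captures an open set of solutions of \eqref{flow}. Its value stays close to $9/16$ while the global maximum becomes $1$. The same holds for the synthesis of the identity gate, with a value close to $1/64$.

The mechanism is the following. As in \cite{dFS}, nearly equal transition frequencies produce a definite second variation, but only for times shorter than the inverse of their splitting. In our system the frequencies are exactly equal, and the trapping field itself creates the splitting. That field is a constant of order $1/T$, so the time restriction is met for each $T$. An algebraic relation between the diagonal and off-diagonal parts of the dipole makes the leading, indefinite term of the Hessian cancel at the critical point. Finally, a reflection symmetry allows $\rho_0$ and $\theta$ to remain fixed.

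Since these traps tend to zero as $T\to\infty$, one may ask what the zero control has to satisfy in order to exclude them. Theorem \ref{positive} shows that its regularity is enough. Under this single rank condition, which is generic, the flow converges to a global maximum from almost every field that is weak during a sufficiently long initial interval. Earlier guarantees concern randomly initialized deep circuits \cite{YCW} or step-two nilpotent systems with Brownian initial controls \cite{GS}, or they assume full rank everywhere and no escape to infinity \cite{Wied}.

Section \ref{prelim} collects the variational formulas that we need. The two theorems are stated and proved in Section \ref{sec:flow}. Section \ref{concl} lists some remaining questions, and two auxiliary proofs are placed in the Appendix.

\section{Preliminary results}\label{prelim}

Matrices carry the scalar product $\langle A,B\rangle:=\tr(A^\dagger B)$ and its norm $\Vert\cdot\Vert$.

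\subsection{The cost on the unitary orbit and its gradient}

For $\rho\in\Orb$, let $\p_\rho$ be the orthogonal complement in $\su(n)$ of the elements commuting with $\rho$. For $\Omega\in\su(n)$, set
$$\Phi_{u,\Omega}(t):=\langle\Omega,U(t)^\dagger H_1U(t)\rangle .$$
The derivative of $U(T)$ in the direction $v$ is $U(T)\int_0^TvU^\dagger H_1U\,dt$. Hence (cf.\ \cite[Sec.\ III]{LR}) the control $u$ is regular if and only if $\Phi_{u,\Omega}\neq0$ for all nonzero $\Omega\in\p_{\rho_0}$, and
\begin{equation}\label{grad}
\nabla\cJ(u)=\Phi_{u,\Omega_u},\qquad \Omega_u:=[U(T)^\dagger\theta U(T),\rho_0]\in\p_{\rho_0}.
\end{equation}
This vector field is smooth and globally Lipschitz, so \eqref{flow} defines a flow of diffeomorphisms of $\cH$. The critical points of $J$ are the $\rho\in\Orb$ that commute with $\theta$. The next facts are classical (cf.\ \cite{HM}) and do not require ({\bf H1}).

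\begin{lemma}\label{kinematic}
~
\begin{itemize}
\item[(i)] There are a finite set $\Sigma\subset\R$ and $C_0>0$ such that $\dist(J(\rho),\Sigma)\leq C_0\Vert[\rho,\theta]\Vert^2$ on $\Orb$.
\item[(ii)] At a critical point of $J$ which is not a global maximum, the Hessian of $J$ has a positive eigenvalue.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{kinematic}]
Let $P$ and $P'$ be spectral projectors of $\theta$ and $\rho$. They are fixed polynomials in these matrices, so $\Vert[P,P']\Vert$ is at most a constant times $\Vert[\rho,\theta]\Vert$. If $x_j\in[0,1]$ are the eigenvalues of $PP'P$, then
$$\Vert[P,P']\Vert^2=2\sum\nolimits_jx_j(1-x_j)\geq\dist\big(\tr(PP'),\{0,\dots,n\}\big).$$
Since $J(\rho)$ is a fixed linear combination of the numbers $\tr(PP')$, (i) follows. For (ii), diagonalize $\rho$ and $\theta$ together. By the rearrangement inequality, $(\rho_{jj}-\rho_{kk})(\theta_{jj}-\theta_{kk})<0$ for some $j,k$. A rotation in that plane increases $J$ to second order.
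\end{proof}

\subsection{A criterion for attraction}

In the next two subsections the controls are defined on an interval $[0,L]$. We consider $\cF(u):=f(U(L))$, where $f$ is a smooth real function of a matrix.

\begin{de}
A control $c$ is an \emph{attracting maximum} of $\cF$ if there is an open ball of $L^2$ centered at $c$ with the following properties. The control $c$ is the only maximizer of $\cF$ in the ball. Every solution of the gradient flow of $\cF$ starting in the ball stays in it and converges weakly to $c$, and $\cF$ tends to $\cF(c)$ along it.
\end{de}

The Hessian of $\cF$ is compact, so it is never coercive in $L^2$, and its negativity alone does not prove that $c$ is a maximum. We use two weaker norms. For $v\in L^2$, put $w_0(t):=\int_0^tv$ and $y:=w_0(L)$, and let $w_\per$ be the primitive of $v$ with zero mean. Set
$$\Vert v\Vert_0^2:=y^2+\Vert w_0\Vert_{L^2}^2,\qquad \Vert v\Vert_\per^2:=y^2+\Vert w_\per\Vert_{L^2}^2 .$$

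\begin{lemma}\label{criterion}
Let $\Vert\cdot\Vert_*=\Vert\cdot\Vert_0$. If $f$ depends only on the trace, one may also take $\Vert\cdot\Vert_*=\Vert\cdot\Vert_\per$.
\begin{itemize}
\item[(i)] There is $C_1>0$ such that, for all $u,u',v\in L^2$,
$$|d^2\cF(u)(v,v)|\leq C_1\Vert v\Vert_*^2,\qquad
|(d^2\cF(u)-d^2\cF(u'))(v,v)|\leq C_1\Vert u-u'\Vert_{L^2}\Vert v\Vert_*^2 .$$
\item[(ii)] If $d\cF(c)=0$ and $d^2\cF(c)(v,v)\leq-2\gamma\Vert v\Vert_*^2$ for some $\gamma>0$ and all $v$, then $c$ is an attracting maximum.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{criterion}]
We use Goh's transformation \cite{Goh}. For any primitive $w$ of $v$, the propagator of $u+\sigma v$ at time $L$ equals
\begin{equation}\label{goh}
e^{\sigma w(L)H_1}\,W(L)\,e^{-\sigma w(0)H_1},\qquad
\dot W=\big(e^{-\sigma wH_1}H_0e^{\sigma wH_1}+uH_1\big)W,\quad W(0)=\Id .
\end{equation}
Let $U$ be the propagator of $u$, and put $Y_1:=U^\dagger[H_0,H_1]U$ and $Y_2:=U^\dagger[[H_0,H_1],H_1]U$. Then
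$$U(L)^\dagger W(L)=\Id+\sigma\int_0^LwY_1\,dt+\frac{\sigma^2}2\int_0^Lw^2Y_2\,dt
+\sigma^2\iint_{t'<t}w(t)w(t')Y_1(t)Y_1(t')\,dt'dt+O(\sigma^3).$$
The matrices $U$, $Y_1$ and $Y_2$ are bounded, and Lipschitz in $u\in L^2$, uniformly in $t$. Choose $w=w_0$. The first and second derivatives of $U(L)$ along $v$ are then $O(\Vert v\Vert_0)$ and $O(\Vert v\Vert_0^2)$, and so are their Lipschitz constants in $u$. The trace of the propagator in \eqref{goh} is $\tr(e^{\sigma yH_1}W(L))$, so the choice $w=w_\per$ gives the same bounds for $\tr U(L)$ in terms of $\Vert v\Vert_\per$. The chain rule proves (i).

Under the assumptions of (ii), we get $d^2\cF(u)(v,v)\leq-\gamma\Vert v\Vert_*^2$ for $u$ in a ball centered at $c$. By Taylor's formula and concavity, on this ball
$$\tfrac\gamma2\Vert u-c\Vert_*^2\leq\cF(c)-\cF(u)\leq(\nabla\cF(u),c-u)_{L^2}.$$
Along a solution $\Pi$ of the flow, the right-hand side is $-\frac12\frac d{ds}\Vert\Pi-c\Vert_{L^2}^2$. The ball is therefore invariant. As $\cF(\Pi(s))$ is nondecreasing, integration gives $\cF(c)-\cF(\Pi(s))\leq\Vert\Pi(0)-c\Vert_{L^2}^2/(2s)$. Hence $\Vert\Pi(s)-c\Vert_*\to0$, which implies weak convergence because $\Pi$ is bounded.
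\end{proof}

\subsection{Variations of the trace at a constant control}

Write $H_0=-iN$ and $H_1=-iV$ with $N,V$ Hermitian, and set
$$Z(u):=\tr U(L),\qquad F(u):=-\re Z(u).$$
Let $\omega_m:=2\pi m/L$ and $\hat v_m:=L^{-1/2}\int_0^Lv(t)e^{-i\omega_mt}dt$ for $m\in\Z$.

\begin{lemma}\label{fourier}
Let $c$ be a constant control. Let $\lambda_j$ be the eigenvalues of $N+cV$, and $V_{jk}$ the entries of $V$ in a corresponding orthonormal eigenbasis. Then
$$dZ(c)v=-i\tr(VU(L))\int_0^Lv\,dt,\qquad d^2F(c)(v,v)=\sum_{m\in\Z}\chi_m|\hat v_m|^2,$$
where, for $m\neq0$,
\begin{equation}\label{chi}
\chi_m=2\sum_{\lambda_j<\lambda_k}|V_{jk}|^2\,
\frac{(\sin L\lambda_k-\sin L\lambda_j)(\lambda_k-\lambda_j)}{(\lambda_k-\lambda_j)^2-\omega_m^2}.
\end{equation}
If a denominator vanishes, the quotient is defined by continuity in $(\lambda_j,\lambda_k)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{fourier}]
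The Dyson expansion and the cyclicity of the trace give the formula for $dZ(c)$, and
$$d^2Z(c)(v,v)=-2\iint_{t'<t}v(t)v(t')\,\zeta(t-t')\,dt'dt,\qquad
\zeta(t):=\sum_{j,k}|V_{jk}|^2e^{-i(L-t)\lambda_j-it\lambda_k}.$$
Since $\zeta(L-t)=\zeta(t)$, the $L$-periodic extension of $\zeta$ is even. So $-d^2Z(c)$ is the quadratic form of the convolution with $\zeta$ on $\R/L\Z$, and $\chi_m=\re\int_0^L\zeta(t)\cos(\omega_mt)\,dt$. Formula \eqref{chi} follows from
$\int_0^Le^{-ixt}\cos(\omega_mt)\,dt=ix(e^{-ixL}-1)/(x^2-\omega_m^2)$.
\end{proof}

The next lemma turns certain instances of {\bf Problem \ref{main-pb}} into trace problems.

\begin{lemma}\label{reflection}
Let $S$ be a traceless Hermitian involution that anticommutes with $H_0$ and $H_1$. Take $\rho_0=(\Id+S)/n$, $\theta=(\Id-S)/2$ and $L=2T$. For $u\in\cH$, let $\tilde u$ be its extension to $[0,L]$ with $\tilde u(L-t)=\tilde u(t)$. Then
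$$\cJ(u)=\frac12+\frac{F(\tilde u)}{2n}.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{reflection}]
The matrix $SU(T-t)U(T)^\dagger S$ solves \eqref{CSU} for the control $u(T-t)$. Hence $Z(\tilde u)=\tr(SU(T)^\dagger SU(T))$, which is real. Expanding the definition of $\cJ$ gives $\cJ(u)=(n-Z(\tilde u))/(2n)$.
\end{proof}

\section{Gradient flow in $\cH$}\label{sec:flow}

\subsection{Description of the system and main result}

Let $n=8$. The indices run over $0,\dots,7$ modulo $8$, and $E_{jk}$ denotes a matrix unit. For a parameter $\ep>0$, put
$$r:=1+\tfrac32\ep^2,\qquad t_0:=e^{i\pi/4}\sqrt r,\qquad t_1:=\sqrt{r+2},\qquad t_2=t_3:=\sqrt r,$$
and define
\begin{gather*}
N:=\diag(2,1,0,-1,-2,-1,0,1),\qquad h:=E_{00}-E_{44},\qquad D:=N+3\ep^2h,\\
a_j:=t_jE_{j,j+1}+\bar t_jE_{j+5,j+4}\quad(0\leq j\leq3),\qquad a:=a_0+a_1+a_2+a_3,\\
V:=D+\ep(a+a^\dagger),\qquad S:=\sum\nolimits_{j=0}^7(-1)^jE_{j+4,j}.
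\end{gather*}
The data of our example are
\begin{equation}\label{example}
H_0=-iN,\qquad H_1=-iV,\qquad \rho_0=\tfrac18(\Id+S),\qquad \theta=\tfrac12(\Id-S).
\end{equation}
The eight states form a ring, and $a+a^\dagger$ couples neighbors with amplitudes of period four. The matrix $S$ is a half-turn of the ring with alternating signs. It anticommutes with $N$, $h$ and $a+a^\dagger$, so Lemma \ref{reflection} applies. The task is to move the population from one eigenspace of $S$ to the other, and $0\leq\cJ\leq1$.

\begin{theo}\label{main}
There is $\ep_0>0$ such that, for each $\ep\in(0,\ep_0)$, the system \eqref{example} has the following properties. The error terms are uniform in $T$.
\begin{itemize}
\item[(i)] It is controllable. In particular, $\max\cJ=1$ for all sufficiently large $T$.
\item[(ii)] For every $T>0$ there is a constant control $c_T\in(0,7/T)$ which is an attracting maximum of $\cJ$ and is not a global maximum. Its value is $\cJ(c_T)=\frac9{16}+O(\ep^2)$.
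\item[(iii)] For every $T>0$ the identity-gate fidelity $|\tr U(T)|^2/64$ has an attracting maximum which is not global, with value $\frac1{64}+O(\ep^2)$.
\end{itemize}
\end{theo}

\begin{rem}
The critical values of $J$ are the multiples of $1/4$ in $[0,1]$. So $c_T$ is a non-kinematic critical point in the sense of \cite{LR}, and it is singular. By Lemma \ref{kinematic}(ii), $J$ itself has no trap. The data \eqref{example} do not satisfy ({\bf H1}), but this can be arranged by a small perturbation depending on $T$; see Corollary \ref{simple}.
\end{rem}

Part (i) is proved in the Appendix. For the other parts, call \emph{blocks} the eigenspaces $\mathcal E_{-2},\dots,\mathcal E_2$ of $N$. Their dimensions are $1,2,2,2,1$. Since $[N,a]=a$, the matrix $a$ maps $\mathcal E_k$ to $\mathcal E_{k+1}$. The part $a_\inn:=a_1+a_2$ links the three inner blocks, and $a_\out:=a_0+a_3$ links them to the two outer ones. Put
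$$C:=a-a^\dagger,\qquad\kappa:=[a,a^\dagger],\qquad\kappa_\inn:=[a_\inn,a_\inn^\dagger],\qquad\kappa_\out:=[a_\out,a_\out^\dagger].$$

\begin{lemma}\label{algebra}
The matrix $\kappa=\kappa_\inn+\kappa_\out$ is block diagonal. The difference $\kappa^\circ:=\kappa-D$ has trace zero on each block, and the squared norms of its five blocks are $0,\,2+2r^2,\,8,\,2+2r^2,\,0$. Moreover,
\begin{equation}\label{traces}
\tr\big(h(2\kappa_\out-\kappa_\inn)\big)=8+O(\ep^2),\qquad
\tr\big(\kappa(2\kappa_\out-\kappa_\inn)\big)=-4+O(\ep^2).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{algebra}]
We have $a_\inn a_\out^\dagger=a_\out^\dagger a_\inn=0$, so $\kappa=\kappa_\inn+\kappa_\out$. The diagonal of $\kappa$ is $(2r,2,-2,0,-2r,-2,2,0)$. Its other nonzero entries are in the positions $(1,7)$, $(7,1)$, $(3,5)$, $(5,3)$ and have modulus $r$. Since $2r=2+3\ep^2$, the diagonal of $\kappa^\circ$ is $(0,1,-2,1,0,-1,2,-1)$. Finally,
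\begin{equation}\label{kin}
\kappa_\inn=\diag(0,\,r+2,\,-2,\,-r,\,0,\,-r-2,\,2,\,r).
\end{equation}
For $r=1$ we find $\tr(h\kappa)=4$, $\tr(h\kappa_\inn)=0$, $\tr\kappa^2=28$ and $\tr(\kappa\kappa_\inn)=20$. As $2\kappa_\out-\kappa_\inn=2\kappa-3\kappa_\inn$, this gives \eqref{traces}.
\end{proof}

\subsection{Characterization of the critical point}

We study $F$ on $[0,L]$ for an arbitrary $L>0$. In this subsection and the next, $\ep$ is small and \emph{all constants implied by $O(\cdot)$ are absolute}. In particular they do not depend on $L$. A constant control is described by its area $p\in[6,20]$, and we write
$$c:=\frac pL,\qquad\tau:=L+p=(1+c)L,\qquad b:=\frac p\tau=\frac c{1+c}\in(0,1).$$
We first bring the Hamiltonian to block diagonal form by a Schrieffer--Wolff transformation (cf.\ \cite{BDL}).

\begin{lemma}\label{normal}
There is a unitary $Q$ such that $K:=(1+c)^{-1}Q^\dagger(N+cV)Q$ is block diagonal and
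\begin{align}
K&=N+\ep^2b(3h+b\kappa)+O(\ep^3b^3),\label{K}\\
Q^\dagger CQ&=C+O(\ep^3b^2),\label{Cexp}\\
(Q^\dagger VQ)_{\mathrm{bd}}&=D+\ep^2b(2-b)\kappa+O(\ep^3b^2),\label{Vexp}
\end{align}
where the subscript denotes the block diagonal part.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{normal}]
Put $X:=a+a^\dagger$. Then $[C,N]=-X$ and $[C,X]=2\kappa$, and $(1+c)^{-1}(N+cV)=N+\ep bX+3\ep^2bh$. Expanding to second order in $\ep b$ gives
\begin{align*}
e^{\ep bC}(N+\ep bX+3\ep^2bh)e^{-\ep bC}&=N+3\ep^2bh+\ep^2b^2\kappa+3\ep^3b^2[C,h]+O(\ep^3b^3),\\
e^{\ep bC}Ve^{-\ep bC}&=D+\ep X+\ep b[C,D]+\ep^2b(2-b)\kappa+O(\ep^3b^2).
\end{align*}
The matrices $X$, $[C,h]$ and $[C,D]$ have zero block diagonal part. In particular, the first right-hand side is block diagonal up to a term of size $O(\delta)$, where $\delta:=\ep^3b^2$.

Let $P_k$ be the projector on $\mathcal E_k$. Let $P_k'$ be the spectral projector of the first right-hand side for its eigenvalues near $k$, so that $P_k'=P_k+O(\delta)$. Put $Y:=\sum_kP_k'P_k$. Both $Y^\dagger Y$ and $Y_{\mathrm{bd}}$ are equal to
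$$\sum\nolimits_kP_kP_k'P_k=\Id-\sum\nolimits_kP_k(P_k-P_k')^2P_k=\Id+O(\delta^2).$$
So $Q_1:=Y(Y^\dagger Y)^{-1/2}$ is a unitary mapping $\mathcal E_k$ onto the range of $P_k'$, with $Q_1=\Id+O(\delta)$ and $(Q_1)_{\mathrm{bd}}=\Id+O(\delta^2)$. Conjugation by $Q_1$ makes the first right-hand side block diagonal and changes its blocks by $O(\delta^2)$. Take $Q:=e^{-\ep bC}Q_1$. Equation \eqref{Cexp} holds because the first factor commutes with $C$.
\end{proof}

\begin{prop}\label{critical}
For every $L>0$ there is an area $p$ with
\begin{equation}\label{window}
2\pi-O(\ep)\leq p\leq4\pi+O(\ep),\qquad\tau\in\tfrac{4\pi}3+2\pi\Z+O(\ep),
\end{equation}
such that:
\begin{itemize}
\item[(i)] $Z(c)$ is real, $dZ(c)=0$ and $\chi_0<0$;
\item[(ii)] $F(c)=1+O(\ep^2)$ and $F(c+2\pi/L)>F(c)$;
\item[(iii)] the matrix $B:=\sin(\tau K)$ satisfies $\tr(B\kappa)=\ep^2b\,(4p+O(\ep))$.
\end{itemize}
\end{prop}

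\begin{proof}[Proof of Proposition \ref{critical}]
Since $S$ anticommutes with $LN+pV$, the spectrum of this matrix is symmetric. So $Z$ is real on constant controls, and $F(p/L)=\varphi(p):=-\tr\cos(LN+pV)$. By Duhamel's formula, the derivatives of $e^{-i(LN+pV)}$ in $p$ are integrals, over simplices in $[0,1]^k$, of products of $V$ and of unitaries $e^{-it(LN+pV)}$ with $0\leq t\leq1$. Replacing $V$ by $N$ changes each factor by $O(\ep)$. Hence $\varphi(p)=\varphi_0(L+p)+O(\ep)$ in $C^2([6,20])$, where
$$\varphi_0(x):=-2-4\cos x-2\cos2x .$$
At $x=4\pi/3$ we have $\varphi_0=1$, $\varphi_0'=0$ and $\varphi_0''=-6$. Choose $p_0\in[2\pi,4\pi)$ with $L+p_0\in4\pi/3+2\pi\Z$. Then $\varphi$ has a critical point $p=p_0+O(\ep)$ with $\varphi''(p)<0$. By Lemma \ref{fourier}, $dZ(c)=0$ and $\chi_0=L\varphi''(p)$. This proves \eqref{window} and (i).

Let $B_0:=\sin(4\pi N/3)$. On $\mathcal E_{-2},\dots,\mathcal E_2$ it equals $\frac{\sqrt3}2$ times $-1,1,0,-1,1$. Thus $\tr(B_0h)=\sqrt3$ and $\tr(B_0N)=0$, and Lemma \ref{algebra} gives $\tr(B_0\kappa)=\tr(B_0D)=O(\ep^2)$. By \eqref{K}, \eqref{window} and $\tau b=p$,
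$$\varphi(p)=\varphi_0(\tau)+\ep^2p\tr\big(\sin(\tau N)(3h+b\kappa)\big)+O(\ep^3)
=\varphi_0(\tau)+3\sqrt3\,\ep^2p+O(\ep^3).$$
The same formula holds for the area $p+2\pi$, with the same value of $\varphi_0$. As $\varphi_0(\tau)=1+O(\ep^2)$, (ii) follows.

For (iii), note that $\varphi'(p)=\tr(BQ^\dagger VQ)$. Insert \eqref{Vexp} and $D=\kappa-\kappa^\circ$ in the equation $\varphi'(p)=0$. This gives
\begin{equation}\label{cancel}
\big(1+\ep^2b(2-b)\big)\tr(B\kappa)=\tr(B\kappa^\circ)+O(\ep^3b^2).
\end{equation}
On $\mathcal E_k$ we have $\tau K=\alpha_k+\ep^2bp\,\kappa^\circ+O(\ep^3b^2)$, with a scalar $\alpha_k=k\tau+O(\ep^2)$. On this block, therefore,
$$B=\sin\alpha_k+\ep^2bp\cos\alpha_k\;\kappa^\circ+O(\ep^3b^2).$$
The scalar term does not contribute to $\tr(B\kappa^\circ)$. Since $\cos\alpha_0=1$ and $\cos\alpha_{\pm1}=-\frac12+O(\ep)$, Lemma \ref{algebra} yields $\tr(B\kappa^\circ)=\ep^2bp\,(8-2-2+O(\ep))$. Now \eqref{cancel} proves (iii).
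\end{proof}

\begin{rem}
The number $\tr(B\kappa)$ is the coefficient of the leading, indefinite term of the Hessian. For a general constant control it is of order one. It is of order $\ep^2b$ at the critical point because $D$ is exactly the blockwise average of $\kappa$.
\end{rem}

\subsection{Analysis of the Hessian}

\begin{prop}\label{hessian}
Let $\ep$ be smaller than a suitable absolute constant. For every $L>0$, the control $c$ of Proposition \ref{critical} satisfies
$$d^2F(c)(v,v)\leq-\gamma\Vert v\Vert_\per^2\qquad\textrm{for all }v\in L^2([0,L],\R),$$
with some $\gamma=\gamma(\ep,L)>0$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{hessian}]
Choose an orthonormal eigenbasis of $K$ adapted to the blocks. Let $e_j$ be the eigenvalues of $K$, and $\beta_j=\sin\tau e_j$ those of $B$. Put $e_{kj}:=e_k-e_j$, and let $C'_{kj}$ be the entries of $Q^\dagger CQ$ in this basis. The eigenvalues of $N+cV$ are $(1+c)e_j$, and $[N+cV,V]=\ep C$. Hence $|V_{jk}|=\ep|C'_{kj}|/((1+c)e_{kj})$ when $e_{kj}>0$. For $m\geq1$, formula \eqref{chi} becomes
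\begin{equation}\label{sum}
\chi_{\pm m}=\frac{2\ep^2}{(1+c)^3}\,\Xi,\qquad
\Xi:=\sum_{e_{kj}>0}R_{kj}\,g(e_{kj}),
\end{equation}
where
$$R_{kj}:=|C'_{kj}|^2(\beta_k-\beta_j),\qquad g(x):=\frac1{x(x^2-\omega^2)},\qquad\omega:=\frac{2\pi m}\tau .$$
By \eqref{window}, $p<13$ and $\tau$ is at distance at least $2$ from $2\pi\Z$. Therefore
\begin{equation}\label{lattice}
|1-\omega|\geq\frac2\tau\geq\frac b7,\qquad\omega\geq\frac{2\pi}\tau\geq\frac b3 .
\end{equation}
We compare each part of $\Xi$ with $\ep^2b\,\Gamma$, where
$$\Gamma:=\frac{1+\omega^2}{(1-\omega^2)^2}\geq\frac1{|1-\omega^2|}\geq\frac1{1+\omega^2}.$$

\emph{Pairs which are not in adjacent blocks.} Here $|C'_{kj}|^2=O(\ep^6b^4)$ by \eqref{Cexp}. Suppose first that the blocks are at least two apart. Since $\tau\omega\in2\pi\Z$, we have $|\beta_k-\beta_j|\leq\min(2,\tau|e_{kj}-\omega|)$. So $(\beta_k-\beta_j)g(e_{kj})=O(\tau/(1+\omega^2))$, also in the limiting case $e_{kj}=\omega$. Suppose next that $j$ and $k$ belong to the same block. Then $e_{kj}=O(\ep^2b^2)$ is less than $\omega/2$, and $|\beta_k-\beta_j|\leq\tau e_{kj}$. So $(\beta_k-\beta_j)g(e_{kj})=O(\tau/\omega^2)=O(\tau^3/(1+\omega^2))$. As $\tau=O(1/b)$, all these pairs together contribute $O(\ep^6b\,\Gamma)$.

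\emph{Pairs in adjacent blocks.} Write $\sum'$ for the sum over these pairs, and $e_{kj}=1+\nu_{kj}$. By \eqref{K}, $\nu_{kj}=O(\ep^2b)$. By \eqref{lattice}, $g''=O(\Gamma/b)$ between $1$ and $e_{kj}$. Hence
\begin{equation}\label{taylor}
g(e_{kj})=\frac1{1-\omega^2}-\nu_{kj}\,\frac{3-\omega^2}{(1-\omega^2)^2}+O(\ep^4b\,\Gamma).
\end{equation}
It remains to compute two moments. By \eqref{Cexp}, $C'_{kj}$ is the corresponding entry of $a$ up to $O(\ep^3b^2)$. Proposition \ref{critical}(iii) then gives
\begin{equation}\label{mom0}
\sum\nolimits'R_{kj}=\tr(B\kappa)+O(\ep^3b^2)=\ep^2b\,(4p+O(\ep)).
\end{equation}
In the same way,
$$\sum\nolimits'R_{kj}\nu_{kj}=\langle[B,a],[K-N,a]\rangle+O(\ep^5b^3).$$
We have $B=B_0+O(\ep)$ and $[B_0,a]=\frac{\sqrt3}2(2a_\out-a_\inn)$. For a block diagonal matrix $M$, we have $\langle a_\inn,[M,a]\rangle=\tr(M\kappa_\inn)$, and likewise for $a_\out$. Using \eqref{K} and \eqref{traces}, we obtain
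\begin{equation}\label{mom1}
\sum\nolimits'R_{kj}\nu_{kj}
=\tfrac{\sqrt3}2\,\ep^2b\,\tr\big((3h+b\kappa)(2\kappa_\out-\kappa_\inn)\big)+O(\ep^3b)
=\ep^2b\,\big(2\sqrt3\,(6-b)+O(\ep)\big).
\end{equation}

\emph{Conclusion.} Equations \eqref{taylor}--\eqref{mom1} give
\begin{equation}\label{final}
\Xi=-\ep^2b\;\frac{\big(6\sqrt3\,(6-b)-4p\big)+\big(4p-2\sqrt3\,(6-b)\big)\,\omega^2}{(1-\omega^2)^2}+O(\ep^3b\,\Gamma).
\end{equation}
By \eqref{window} and $0<b<1$, the two coefficients in the numerator are at least
$$30\sqrt3-16\pi-O(\ep)\qquad\textrm{and}\qquad8\pi-12\sqrt3-O(\ep).$$
Here $30\sqrt3-16\pi>1.6$ and $8\pi-12\sqrt3>4.3$. So $\Xi\leq-\ep^2b\,\Gamma$ for small $\ep$, simultaneously for all $L$ and all $m\geq1$. Together with $\chi_0<0$, this shows that $\chi_m\leq-\gamma'/(1+m^2)$ for all $m\in\Z$, with $\gamma'=\gamma'(\ep,L)>0$. Finally, $y=L^{1/2}\hat v_0$ and
$$w_\per(t)=y\Big(\frac tL-\frac12\Big)+L^{-1/2}\sum_{m\neq0}\frac{\hat v_m}{i\omega_m}e^{i\omega_mt}.$$
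Thus $\Vert v\Vert_\per^2$ is at most $\sum_m|\hat v_m|^2/(1+m^2)$ times a constant depending on $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
For (ii), take $L=2T$ and let $c_T=p/(2T)$ be given by Proposition \ref{critical}. By Lemma \ref{reflection}, $\cJ(u)=\frac12+\frac1{16}F(\tilde u)$. So $c_T$ is a critical point of $\cJ$ with the stated value, and the constant control $c_T+\pi/T$ has a larger value. For $v\in\cH$, the primitive of $\tilde v$ with zero mean is odd about $T$, and it equals $w_0-y$ on $[0,T]$. Hence
$$\Vert\tilde v\Vert_\per^2=4y^2+2\Vert w_0-y\Vert_{L^2([0,T])}^2,$$
which is bounded below by a positive multiple of $\Vert v\Vert_0^2$. Proposition \ref{hessian} gives, for some $\gamma>0$,
\begin{equation}\label{coercive}
d^2\cJ(c_T)(v,v)\leq-\gamma\Vert v\Vert_0^2,
\end{equation}
and Lemma \ref{criterion} applies.

For (iii), take $L=T$. Since $dZ(c)=0$ and $Z(c)=-F(c)$, the control $c$ is critical for $|Z|^2$. The Hessian there is $2F(c)\,d^2F(c)$, and $F(c)=1+O(\ep^2)$. Lemma \ref{criterion} applies with the norm $\Vert\cdot\Vert_\per$. The maximum is not global, because an area $p\in[6,20]$ with $T+p\in2\pi\Z$ gives the fidelity $1-O(\ep)$.
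\end{proof}

\begin{coro}\label{simple}
Fix $\ep\in(0,\ep_0)$. For every $T>0$ there are a density matrix and an observable satisfying ({\bf H1}), arbitrarily close to those of \eqref{example}, for which $c_T$ is an attracting maximum of $\cJ$ and is not a global maximum.
\end{coro}

\begin{proof}[Proof of Corollary \ref{simple}]
Since $S$ is traceless and anticommutes with $N+c_TV$, the space $\C^8$ is an orthogonal sum of four planes invariant under both matrices, on each of which $S$ has the eigenvalues $\pm1$. Let $M$ be equal to $1,2,3,4$ on these planes. For small $\eta>0$, the matrices $\rho_0+\eta M$ and $\theta+\eta M$ have simple eigenvalues. Since $M$ commutes with $S$ and with the propagator of $c_T$, the commutator in \eqref{grad} is unchanged, and $c_T$ remains critical. By Lemma \ref{criterion}(i) the Hessian changes by at most a constant times $\eta\Vert v\Vert_0^2$. So \eqref{coercive} persists for small $\eta$, with a smaller $\gamma$, and so does $\cJ(c_T+\pi/T)>\cJ(c_T)$. Normalizing the trace of $\rho_0+\eta M$ only rescales $\cJ$.
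\end{proof}

\subsection{Comments on the role of the zero control}

We return to an arbitrary system \eqref{CS}. Put $\cV:=\mathrm{span}_\R\{\ad_{H_0}^kH_1,\ k\geq0\}\subset\su(n)$, and consider the hypothesis
\begin{itemize}
\item[({\bf H3})] the zero control is regular, that is, $\p_{\rho_0}\cap\cV^\perp=\{0\}$.
\end{itemize}
It fails for \eqref{example}, where $\dim\cV=3$ and $\dim\Orb=32$. We call a subset of $\cH$ \emph{negligible} if it is meager and has measure zero for every nondegenerate Gaussian measure on $\cH$.

\begin{theo}\label{positive}
Assume ({\bf H3}). There are $T_0,\eta>0$, depending only on $H_0,H_1,\rho_0,\theta$, such that the following holds for all $T\geq T_0$. If
\begin{equation}\label{quiet}
\int_0^{T_0}|u_0(t)|\,dt<\eta,
\end{equation}
then the solution of \eqref{flow} converges in $\cH$, exponentially fast, to a regular critical point of $\cJ$. For all such $u_0$ outside a negligible set, the limit solves {\bf Problem \ref{main-pb}}.

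If ({\bf H3}) holds at every point of $\Orb$, then $T_0$ and $\eta$ can be chosen so that $[0,T_0]$ in \eqref{quiet} may be replaced by any subinterval of $[0,T]$ of length $T_0$.
\end{theo}

The proof bounds the motion of the control through a logarithmic differential inequality. This device is used, with other estimates, for the continuation method in \cite{Chitour} and for gradient flows in \cite{GS}.

\begin{proof}[Proof of Theorem \ref{positive}]
We may assume that $\Orb$ is not a point, so that $H_1\neq0$. The space $\cV$ is spanned by the matrices $e^{-tH_0}H_1e^{tH_0}$ with $0\leq t\leq1$, and it is invariant under conjugation by $e^{tH_0}$. So the integral of $\Phi_{0,\Omega}^2$ over any unit interval is at least a fixed positive multiple of the squared norm of the projection of $\Omega$ on $\cV$. By ({\bf H3}) there is $\gamma>0$ such that
$$\Vert\Phi_{0,\Omega}\Vert_{L^2([0,\ell])}\geq2\gamma\sqrt\ell\,\Vert\Omega\Vert\qquad\textrm{for all }\ell\geq1,\ \Omega\in\p_{\rho_0}.$$
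We also have $|\Phi_{u,\Omega}(t)-\Phi_{0,\Omega}(t)|\leq2\Vert H_1\Vert^2\Vert\Omega\Vert\int_0^t|u|$. Put $\eta:=\gamma/(4\Vert H_1\Vert^2)$. Then, for $1\leq\ell\leq T$,
\begin{equation}\label{lower}
\int_0^\ell|u|\,dt\leq2\eta\quad\Longrightarrow\quad
\Vert\Phi_{u,\Omega}\Vert_\cH^2\geq\gamma^2\ell\,\Vert\Omega\Vert^2\quad\textrm{for all }\Omega\in\p_{\rho_0}.
\end{equation}
With $\Sigma$ and $C_0$ as in Lemma \ref{kinematic}, define the finite constants
$$\Lambda:=\frac{\Vert H_1\Vert}{\gamma^2\eta}\int_{\min J}^{\max J}\sqrt{\frac{C_0}{\dist(x,\Sigma)}}\,dx,\qquad T_0:=2e^\Lambda .$$

Let $u_0$ satisfy \eqref{quiet}. It is regular by \eqref{lower}. Put $\mu(s):=\Vert\Omega_{\Pi(s)}\Vert=\Vert[\End(\Pi(s)),\theta]\Vert$ and $x(s):=\cJ(\Pi(s))$. If $\mu$ vanishes somewhere, $\Pi$ is constant, so assume $\mu>0$. Set
$$A(s):=\frac\eta{T_0}+\Vert H_1\Vert\int_0^s\mu(s')\,ds' .$$
By \eqref{grad}, $\Vert\Pi(s)-u_0\Vert_{L^\infty}\leq A(s)$. As long as $A(s)\leq\eta$, we can apply \eqref{lower} to $\Pi(s)$ with $\ell=\eta/A(s)\in[1,T_0]$. This gives $x'\geq\gamma^2\eta\,\mu^2/A$, and hence
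$$\frac{A'}A\leq\frac{\Vert H_1\Vert}{\gamma^2\eta}\,\frac{x'}\mu .$$
Integrating and using Lemma \ref{kinematic}(i), we get $A(s)\leq A(0)e^\Lambda=\eta/2$. By continuity this bound holds for all $s\geq0$. So $\mu$ is integrable, and $\Pi(s)$ converges. The limit is critical, and it is regular by \eqref{lower} with $\ell=1$.

It follows that $\mu(s)\to0$ and $x(\infty)\in\Sigma$. For large $s$ we have $x(\infty)-x\leq C_0\mu^2$ and $x'\geq\gamma^2\mu^2$. Thus $x(\infty)-x(s)$ decays exponentially. So does $\int_s^\infty\mu$, which is at most $2\gamma^{-2}\sqrt{C_0(x(\infty)-x(s))}$. This gives the exponential convergence of $\Pi$. The claim about the negligible set is Lemma \ref{saddle} in the Appendix.

For the last assertion, start the argument at the left end $t_*$ of the subinterval. This replaces $\Omega$ by $U(t_*)\Omega U(t_*)^\dagger\in\p_{\rho(t_*)}$. By compactness, one constant $\gamma$ serves for all points of $\Orb$.
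\end{proof}

\begin{rem}
Suppose that the differences of eigenvalues of $H_0$ with distinct indices are nonzero and pairwise distinct, and that $H_1$ has no zero off-diagonal entry in the eigenbasis of $H_0$. Then $\cV$ contains all off-diagonal elements of $\su(n)$. So ({\bf H3}) holds for every $\rho_0$ commuting with $H_0$, such as a thermal state. By analyticity it holds on an open dense subset of each orbit. Condition \eqref{quiet} holds for large $T$ whenever $|u_0(t)|\leq\psi(t/T)$ for a fixed envelope $\psi$ that tends to zero at the origin, whatever its peak amplitude.
\end{rem}

\begin{rem}
Suppose in addition that $\rho_0$ is pure and that the diagonal entries of $H_1$ are distinct. A nonzero element of $\p_\rho$ has exactly two nonzero eigenvalues, and they are opposite. It cannot be both diagonal and orthogonal to $H_1$. So ({\bf H3}) holds on the whole orbit. The interval $[0,T]$ contains at least $T/(2T_0)$ disjoint subintervals of length $T_0$. The conclusion of Theorem \ref{positive} therefore holds on the entire ball $\Vert u_0\Vert_\cH<\eta\sqrt T/(2T_0)$.
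\end{rem}

\section{Conclusion}\label{concl}

Controllability, unconstrained fields and arbitrarily long pulses do not together exclude traps. For the system \eqref{example}, with a fixed initial state and a fixed observable, a singular control captures the gradient flow on an open set at every final time. This answers the question of \cite{LR} on non-kinematic critical points for long pulses as well. If instead the zero control is regular, almost every long pulse that is switched on slowly enough leads to a global maximum.

The example relies on exact resonances, so it says nothing about generic Hamiltonians. We have not bounded the radius of the trapping ball uniformly in $T$. We do not know the smallest dimension in which such an example exists, nor whether one exists with data independent of $T$ that are pure or satisfy ({\bf H1}).

\appendices

\section{Proof of Theorem \ref{main}(i)}

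Let $\g$ be the complex Lie algebra generated by $N$ and $V$. It is closed under taking adjoints, and it suffices to show that $\g=\mathfrak{sl}(8,\C)$.

The components of $V$ in the eigenspaces of $\ad_N$ belong to $\g$. So $\g$ contains $D$, $a$ and $a^\dagger$, and hence $h$. It then contains $a_\out=[h,a]$, $a_\inn$ and $\kappa_\inn$. By \eqref{kin}, the matrices $a_0,a_1,a_2,a_3$ are eigenvectors of $\ad_{\kappa_\inn}$ with eigenvalues $-r-2$, $r+4$, $r-2$, $-r$. This separates $a_0$ from $a_3$ and $a_1$ from $a_2$, so each $a_j$ is in $\g$.

Put $z:=t_0t_1t_2$. The real and imaginary parts of $zt_3$ are both nonzero. We compute
\begin{align*}
M_1:=[[a_0,a_1],a_2]&=zE_{03}+\bar zE_{74},\\
[M_1,a_3]&=2i\im(zt_3)\,E_{04},\\
M_2:=[E_{04},a_3^\dagger]&=\bar t_3E_{03}-t_3E_{74}.
\end{align*}
The second line shows that $E_{04}\in\g$. Since $\re(zt_3)\neq0$, the matrices $M_1$ and $M_2$ are linearly independent, so $E_{03}\in\g$. Next,
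$$[E_{30},a_0]=t_0E_{31},\qquad[E_{03},E_{31}]=E_{01},\qquad[E_{01},a_1]=t_1E_{02}.$$
Thus $\g$ contains every $E_{jk}$ with distinct $j,k\in\{0,\dots,4\}$. Subtracting $t_jE_{j,j+1}$ from $a_j$ shows that it also contains $E_{54}$, $E_{65}$ and $E_{76}$. These matrices and their adjoints generate $\mathfrak{sl}(8,\C)$.

Finally, $\theta/4$ belongs to $\Orb$, so $\max J=1$. This value is attained by $\cJ$ for all large $T$ by \cite{JS}.\hfill$\square$

\section{Avoidance of saddles}

The following is a version of the standard stable manifold argument (cf.\ \cite{Lee}).

\begin{lemma}\label{saddle}
The set of $u_0\in\cH$ for which \eqref{flow} converges to a regular critical point $u_*$ with $\cJ(u_*)<\max J$ is negligible.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{saddle}]
For such a control $u_*$, the state $\End(u_*)$ is critical for $J$. The Hessian $\mathcal A$ of $\cJ$ at $u_*$ is the pull-back of that of $J$ by the surjection $d\End(u_*)$. It has finite rank and, by Lemma \ref{kinematic}(ii), a positive eigenvalue. Let $P$ be the spectral projector on its positive eigenvalues, and $\lambda$ the smallest of them. Choose a closed ball centered at $u_*$ on which the Hessian of $\cJ$ is within $\lambda/2$ of $\mathcal A$ in operator norm. Let $\mathcal W$ be the closed set of points whose forward trajectory stays in this ball.

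Put $q(z):=\Vert Pz\Vert_\cH^2-\Vert z-Pz\Vert_\cH^2$. If $z(s)$ is the difference of two trajectories starting in $\mathcal W$, then
$$\frac d{ds}q(z)\geq2\lambda\Vert Pz\Vert_\cH^2-\lambda\Vert z\Vert_\cH^2=\lambda\,q(z).$$
Since $z$ is bounded, $q(z(0))\leq0$. So no difference of two points of $\mathcal W$ lies in the open cone $\{q>0\}$.

Let $\phi$ be the flow map at an integer time, and let $u\in\cH$. The directions $v$ with $q(d\phi(u)v)>0$ form a nonempty open set. For each of them, $u$ has a ball neighborhood in which every line parallel to $v$ meets $\phi^{-1}(\mathcal W)$ at most once. Hence the closed set $\phi^{-1}(\mathcal W)$ has empty interior. Given a nondegenerate Gaussian measure, choose $v$ in its Cameron--Martin space, which is dense. The conditional measures on lines parallel to $v$ have no atoms, so $\phi^{-1}(\mathcal W)$ has measure zero near $u$. As $\cH$ is separable, this set is negligible.

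By separability again, the interiors of countably many of the balls cover all the controls $u_*$. The set in the statement is therefore contained in a countable union of sets $\phi^{-1}(\mathcal W)$.
\end{proof}

\end{document}
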